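# Gate Only at the Ends: Exact Minimum-Norm Deep ReLU Networks for Contextual Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network that performs several tasks could separate them in any of its layers. Jarvis et al. (2025) observed that a network with two hidden layers kept the first one linear and gated only in the second. We prove that norm minimisation forces this organisation at every depth. We study tasks that are linear within each of $C$ symmetric contexts and are fitted exactly on an open set of stimuli, with the context entering through unpenalised biases. The results hold for $C\ge 6$, and for $C\ge3$ on the symmetric task of Jarvis et al. We compute the minimum weight norm exactly, for any item structure. If the context selects the output, then every sufficiently wide minimiser is a deep linear network followed by one layer of context gates. If the context selects the input, the gates move to the first hidden layer. If it selects both and there are at least five weight layers, the network gates at both ends and sends all contexts through one linear trunk. The statements are stable: the trunk weight that a network leaves switched off is at most its excess squared norm. They concern global minimisers and near-minimisers, not training dynamics.

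## 1 Introduction

Which parts of a network are shared between tasks, and where are the tasks kept apart? Psychology has long asked this as the question of early or late selection (Broadbent, 1958; Deutsch & Deutsch, 1963). It is still studied in brains and in trained networks (Mante et al., 2013; Flesch et al., 2022).

Jarvis et al. (2025) approached it by imitating ReLU networks with Gated Deep Linear Networks (GDLNs; Saxe et al., 2022). On a contextual task they found neurons that are reused across contexts. When they added a second hidden layer, the first became linear and all gating took place in the second. Their evidence for this came from simulations. Shi et al. (2026) report a related concentration of task selectivity in the deepest layer.

Existing theory does not explain this organisation. Accounts of training from small weights mainly treat two-layer networks (Kunin et al., 2025; Zhang et al., 2025) or the first escape of a deep network from the origin (Bantzis et al., 2025).

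Another approach studies the fitting network of least norm, which idealises weak weight decay. This problem is convex for one wide hidden layer (Savarese et al., 2019; Pilanci & Ergen, 2020), where it promotes neuron sharing (Shenouda et al., 2024). It is solved for deep linear networks (Dai et al., 2021). For deep ReLU networks, exact solutions are known in special settings, such as whitened or rank-one data (Ergen & Pilanci, 2021) and two-class unconstrained features (Súkeník et al., 2023). Jacot (2023a,b) gives general bounds and describes the limit of large depth. Parkinson et al. (2025) analyse linear layers followed by one ReLU layer, but impose that architecture in advance.

We solve the minimum-norm problem at finite depth for a family of nonlinear contextual tasks of arbitrary rank, with every hidden layer free to gate. The tasks are linear within each context and must be fitted on an open set of stimuli. Context biases are not penalised, and Assumption 2.1 excludes a few cases with at most five contexts. In this setting our contributions are:

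- We show that an end layer of gates costs as much as multiplying the target by an explicit constant $\kappa$, whatever context-dependent computation the other layers perform (Section 3).
- We obtain the exact minimum norm. Every minimiser is linear in all hidden layers, except at the end or ends where the contexts differ (Section 4).
- We determine how many contexts each gating neuron serves (Section 5).
- We give versions for unequal item structures, for a strong context input with ordinary weight decay, and for large finite samples (Sections 5 and 6).

## 2 Background

**Networks.** A stimulus $z$ lies in a nonempty bounded open set $\mathcal Z\subset\mathbb R^d$ and is shown in a context $c\in\{1,\dots,C\}$. A network with $L$ weight layers computes

$$h_0=z,\qquad h_l=(W_lh_{l-1}+b_l^c)_+\quad(1\le l<L),\qquad f(z,c)=W_Lh_{L-1}+b_L^c .$$

The biases $b_l^c$ represent a one-hot context signal. As is common for biases, they are not penalised. The *cost* of the network is $\|W\|^2=\sum_l\|W_l\|_F^2$. A hidden neuron is *live* if its incoming and outgoing weight vectors are both nonzero.

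**Gates.** A stimulus is *regular* if, in every context, the signs of all pre-activations are constant near it. Pre-activations are piecewise affine, so the other stimuli lie in finitely many hyperplanes.

At a regular $z$, let $D_l^c$ be the diagonal $0/1$ matrix that marks the positive pre-activations of layer $l$, and put $D_0^c=D_L^c=I$. The Jacobian of the network in context $c$ is

$$W_LD_{L-1}^cW_{L-1}\cdots D_1^cW_1. \tag{1}$$

This is the map computed by a GDLN whose gates depend on the context. We write $S_j(z)$ for the set of contexts in which neuron $j$ is active.

**Tasks.** Let $Y$ be any matrix of rank $r\ge1$, with nonzero singular values $\sigma_1,\dots,\sigma_r$. It lists the properties of the items and may, for example, encode a hierarchy. For $\gamma\ge0$ put $t_c=(\sqrt\gamma,e_c)\in\mathbb R^{C+1}$. A network *fits* a task $(T_c)$ if $f(z,c)=T_cz$ for all $z\in\mathcal Z$ and all $c$. We consider three tasks.

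| Task | $T_c$ | End layers | Number of ends $g$ |
|---|---|---|---|
| Output selection | $t_c\otimes Y$ | $L-1$ | 1 |
| Input selection | $t_c^\top\otimes Y$ | $1$ | 1 |
| Routing | $t_ct_c^\top\otimes Y$ | $1$ and $L-1$ | 2 |

In output selection, the network writes $\sqrt\gamma\,Yz$ to a shared output block, $Yz$ to the block of the current context, and zero elsewhere. With $\gamma=1$ this is the symmetric task in Section 5 of Jarvis et al. (2025), extended linearly from one-hot items. The set $\mathcal Z$ may be a union of arbitrarily small balls around those items.

In input selection, the context chooses which input stream to report. In routing with $\gamma=0$, the contexts have disjoint inputs and disjoint outputs.

Hidden layers other than the end layers are *trunk layers*. A weight matrix that touches no end layer is a *trunk matrix*.

**Assumption 2.1.**

1. $L\ge 2g+1$, so there is at least one trunk matrix.
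2. $C\ge3$, and at least one of the following holds: $\gamma=1$, $\gamma\ge7$, or $C\ge6$.

We use one standard result on linear networks (see Dai et al., 2021). It follows from Hölder's inequality for Schatten norms and the AM–GM inequality.

**Fact 2.2.** If $M=M_L\cdots M_1$, then $\sum_l\|M_l\|_F^2\ge L\sum_i\sigma_i(M)^{2/L}$.

Jacot (2023a) bounds the cost of a ReLU network by applying Fact 2.2 to a single Jacobian. On our tasks that bound does not depend on $C$, so it misses the cost of switching between contexts. We must treat the $C$ Jacobians together.

## 3 The Price of a Gating Layer

We first define the constant $\kappa$ and the best sizes for a gate.

**Definition 3.1.** For a random integer $s\in\{0,\dots,C\}$, let $x=\mathbb E[s^2]/C$ and $y=\mathbb E[s(C-s)]/C$. The *gating price* $\kappa>0$ is given by

$$\kappa^2=\min\left\{\frac{1+\gamma C}{x}+\frac{(C-1)^2}{y}\right\}, \tag{2}$$

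where the minimum is over the law of $s$. By strict convexity the optimal pair $(x,y)$ is unique. At that pair put

$$\omega=\frac{y}{(C-1)x},\qquad \beta=1-(1+\gamma C)\omega^2,\qquad \varphi(\mu)=\mu-\frac{\beta\mu^2}{C}. \tag{3}$$

The set $\mathcal S$ of *optimal sizes* consists of the maximisers of $\varphi$ on $\{0,\dots,C\}$.

With one hidden layer, every context presents the same stimulus to the gates, and convex duality gives a lower bound. In a deep network, earlier gates can rotate the representation or move it to a different subspace in each context. The next lemma shows that this gives no advantage. Here $\|\cdot\|_*$ is the nuclear norm and $G^+$ is the pseudoinverse.

**Informal Lemma 3.2.** A gating layer pays the price $\kappa$ even if each context prepares its input in an arbitrary way.

**Lemma 3.2.** *Under Assumption 2.1.2 there is $\eta=\eta(C,\gamma)>0$ with the following property. Let $U,V,G_c,F_c$ be matrices, and let $D^c$ be diagonal $0/1$ matrices, such that*

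$$UD^cVG_c=t_c\otimes F_c\qquad\text{for all }c.$$

*Let $u_j$ be the columns of $U$, let $v_j^\top$ be the rows of $V$, and let $S_j=\{c:D^c_{jj}=1\}$. Then $A_c=F_cG_c^+$ satisfies $A_cG_c=F_c$, and*

$$\|U\|_F^2+\|V\|_F^2\ \ge\ \frac{2\kappa}{C}\sum_c\|A_c\|_*+\eta\sum_{j:\,|S_j|\notin\mathcal S}\big(|u_j|^2+|v_j|^2\big). \tag{4}$$

> **Proof Sketch.** We test each neuron's output weights against its activity in each context, minus a multiple of its total activity over all contexts. Different contexts use different subspaces, so we carry activities between them with the polar factors of the $A_c$. The tests add up to a fixed multiple of $\sum_c\|A_c\|_*$. The squared length of each test vector is bounded through a cubic polynomial in one matrix, the sum of the projections onto the subspaces of the active contexts. The spectral theorem then reduces the lemma to an inequality in one real variable. The full proof is in Appendices A and B.

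## 4 Emergent Linear Trunks in Deep ReLU Networks

We measure departures from the predicted architecture in two ways. At a regular stimulus, the *idle trunk weight* is

$$\mathcal I(z)=\frac1C\sum_c\ \sum_{W_l\text{ trunk}}\Big(\|W_l\|_F^2-\|D_l^cW_lD_{l-1}^c\|_F^2\Big).$$

This is the squared weight on trunk synapses that have an inactive endpoint, averaged over contexts. The *misgated weight* $\mathcal J(z)$ is the sum of the squared incoming and outgoing weights of all end-layer neurons with $|S_j(z)|\notin\mathcal S$.

**Informal Theorem 4.1.** The cheapest deep ReLU network is a shared linear network with gates only at the ends where the contexts differ. A network that gates anywhere else pays for it in norm.

**Theorem 4.1.** *Consider any of the three tasks under Assumption 2.1, and put*

$$R=L\sum_{i=1}^r(\kappa^g\sigma_i)^{2/L}.$$

*Every network that fits the task, whatever its widths, satisfies*

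$$\|W\|^2\ \ge\ R+\mathcal I(z)+\eta\,\mathcal J(z)\qquad\text{at every regular }z\in\mathcal Z. \tag{5}$$

*Suppose the trunk layers have width at least $r$ and the end layers have width at least $rC^2$. Then the minimum cost is $R$, and every minimiser has the following properties.*

1. *Every live trunk neuron has nonnegative pre-activation for all $z\in\mathcal Z$ and all $c$. Its ReLU therefore acts as the identity.*
2. *At every regular stimulus, every live end-layer neuron has $|S_j(z)|\in\mathcal S$.*
3. *For output selection and input selection, the set $S_j(z)$ of a live neuron is the same at all regular stimuli. On $\mathcal Z$, the network is therefore exactly a GDLN with context gates and context biases.*

> **Proof Sketch.** At a regular stimulus the Jacobians (1) equal $T_c$. Lemma 3.2 replaces each end layer, together with its two weight matrices, by a linear map in each context. In context $c$ this leaves a factorisation of $\kappa^gY$ that uses only the trunk synapses active in $c$. Fact 2.2 shows that this part alone costs at least $R$. Averaging over contexts gives (5). An explicit network attains $R$, and the three properties follow from the case of equality. The full proof is in Appendix C.

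For output selection, Theorem 4.1 gives the division of labour that Jarvis et al. (2025) saw at $L=3$, and extends it to every depth and item structure. For input selection the order is reversed. Whether selection is early or late is therefore decided by what the contexts have in common.

Reuse also grows with depth. Rescaling the layers shows that each weight matrix of a minimiser has cost $R/L$. The fully shared trunk thus carries the fraction $1-2g/L$ of the cost.

Routing shows that reuse does not require shared inputs or outputs. Take $\gamma=0$, $C\ge6$ and $L\ge5$. By rotating the input and output blocks, we may give each context its own matrix $Y_c$ with the shape and singular values of $Y$. Separate modules then cost $C\cdot L\sum_i\sigma_i^{2/L}$. The optimum costs at most $(4C)^{2/L}\cdot L\sum_i\sigma_i^{2/L}$, and every live trunk neuron serves every task.

Inequality (5) uses only the fact that the matrices (1) equal $T_c$. It therefore also holds for any bias-free GDLN with context gates that fits the one-hot items.

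## 5 The Effect of Contexts and Shared Labels

Theorem 4.1 reduces the selectivity of the end layers to the scalar problem (2). In particular, selectivity depends neither on the depth nor on $Y$.

**Informal Proposition 5.1.** Gating neurons serve at least half of the contexts. They serve all contexts, or all but one, when the shared labels dominate.

**Proposition 5.1.** *Let $C\ge3$. The set $\mathcal S$ consists of one integer or two consecutive integers, each at least $C/2$.*

1. *If $\gamma=1$, then $\mathcal S$ consists of the integers nearest to $(C+1)/2$, and*
$$\kappa^2=\frac{C^2(C+1)}{\lfloor (C+1)^2/4\rfloor}\le4C.$$
2. *If $1+\gamma C\ge (C-1)^5/(2C-1)$, and in particular if $\gamma\ge C^3$, then $\mathcal S=\{C-1,C\}$.*

The proof is in Appendix A. For $C=3$ and $\gamma=1$, the minimum cost of output selection is $L\sum_i(3\sigma_i)^{2/L}$, and every live gating neuron is active in exactly two contexts.

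For $\gamma\ge C^3$, the only possible gates are the common and all-but-one gates reported by Jarvis et al. (2025). For $\gamma=1$ and $C\ge5$, those gates are not optimal. Norm minimisation therefore need not choose the gate sizes seen in their gradient descent runs.

The contexts need not have identical item structure for the trunk to be nearly linear.

**Corollary 5.2.** *Let $C\ge6$ and $L\ge3$. Modify output selection so that, in context $c$, the shared block receives $Y_0z$ and block $c$ receives $Y_cz$. Suppose that for some $\delta\in[0,1)$,*

$$Y_0^\top Y_0\preceq Y^\top Y,\qquad (1-\delta)^2\,Y^\top Y\preceq Y_c^\top Y_c\preceq Y^\top Y\quad(1\le c\le C).$$

*Let $R$ be the value in Theorem 4.1 for $Y$ and $\gamma=1$. With the widths given there, some fitting network has cost at most $R$. Every such network satisfies, at all regular $z\in\mathcal Z$,*

$$\frac{\mathcal I(z)}{\|W\|^2}\le 1-\big((1-\delta)(1-1/C)\big)^{2/L}.$$

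## 6 The Effect of Penalised Context Weights and Finite Data

In Jarvis et al. (2025) the context enters only through the input layer, and there are no biases. Because (5) also covers near-minimisers, the conclusion transfers to that architecture when the context signal is strong.

**Proposition 6.1.** *Under Assumption 2.1, consider bias-free ReLU networks with input $(z,a\,e_c)$, in which all weights are penalised. Give each hidden layer $C$ more neurons than Theorem 4.1 requires. As $a\to\infty$, the minimum cost is $R+O(a^{-2/L})$. Every minimiser has $\mathcal I(z)+\eta\mathcal J(z)=O(a^{-2/L})$, uniformly over regular $z\in\mathcal Z$.*

Here $\mathcal I$ and $\mathcal J$ are computed with $W_1$ restricted to its stimulus columns.

For a fixed architecture, the open set of stimuli can also be replaced by a finite sample.

**Proposition 6.2.** *Under Assumption 2.1, fix an architecture from Section 2 with $N_\theta$ weights and biases. Draw more than $N_\theta$ stimuli independently from a density on $\mathcal Z$, and show each one in every context. Almost surely, for every network that fits the sample, all but at most $N_\theta$ of the sampled stimuli are regular and satisfy (5). With the widths of Theorem 4.1, the minimum cost on the sample is therefore $R$.*

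Corollary 5.2 and both propositions are proved in Appendix D.

## 7 Discussion

On the tasks studied here, a minimum-norm ReLU network uses its nonlinearity in only one or two hidden layers, however deep it is. For output and input selection, its description as a GDLN is exact. The location and sizes of its gates can be read from the task.

The results have three main limits.

First, they describe minimisers and near-minimisers of the norm. We have not shown that gradient descent reaches them.

Second, some condition like the open set of stimuli is necessary. Finitely many items can be passed through a trunk of width one (Jacot, 2023a). For $r\ge2$ and large $L$, a wide ReLU network that only has to fit the bare one-hot items therefore costs less than $R$.

Third, our proof does not cover $C=2$, or $C\in\{3,4,5\}$ with $\gamma<7$ and $\gamma\ne1$. We do not know whether the theorem fails in those cases.

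Lemma 3.2 assumes nothing about the rest of the network. It may therefore be useful for other tasks in which a context selects the input or output of a shared computation.

## A The Scalar Problem

### A.1 Proof of Proposition 5.1

Write $\Psi$ for the objective in (2). It is convex and lower semicontinuous on the simplex of laws, so it attains its minimum, and $x,y>0$ there.

Take any law with $x,y>0$, and define $\omega,\beta,\varphi$ from it by (3). Differentiating towards each point mass shows that the law is optimal exactly when

$$\frac{1+\gamma C}{x^2}\,\frac{s^2}{C}+\frac{(C-1)^2}{y^2}\,\frac{s(C-s)}{C}\le\Psi\qquad(s=0,\dots,C).$$

The left side equals $(C-1)^2\varphi(s)/y^2$, and its mean under the law is $\Psi$. So **a law is optimal exactly when it is supported on the integer maximisers of its own $\varphi$.** For an optimal law,

$$\Phi:=\max_{s\in\{0,\dots,C\}}\varphi(s)=\frac{\kappa^2y^2}{(C-1)^2}. \tag{6}$$

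Since $y>0$, some maximiser is smaller than $C$. This forces $\beta>0$, and then $\varphi(C-1)\ge\varphi(C)$ by concavity. Hence $C/(2C-1)\le\beta<1$, and the vertex of $\varphi$ satisfies

$$\mu_0:=\frac{C}{2\beta}\in\Big(\frac C2,\ C-\frac12\Big].$$

The set $\mathcal S$ consists of the integers nearest to $\mu_0$. Each of them exceeds $(C-1)/2$, and so is at least $C/2$. It follows that $y\le x$. Together with $\beta>1/2$, this gives

$$0<\omega\le\frac1{C-1},\qquad (1+\gamma C)\,\omega^2<\frac12 . \tag{7}$$

*Part 1.* Let $\gamma=1$. Choose a law on the integers nearest to $(C+1)/2$ with $y/x=(C-1)/(C+1)$. For odd $C$ the point mass has this ratio. For even $C$ the two point masses have ratios $1$ and $(C-2)/(C+2)$, so a mixture of them has it.

For this law, $\omega=1/(C+1)$ and $\varphi(\mu)=\mu(C+1-\mu)/(C+1)$. It is therefore optimal, and $\Phi=\lfloor(C+1)^2/4\rfloor/(C+1)$. Equation (8) below gives $\kappa\sqrt\Phi=C$, which is the stated formula. The bound $\kappa^2\le4C$ follows from $\lfloor(C+1)^2/4\rfloor\ge C(C+2)/4$.

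*Part 2.* Laws on $\{C-1,C\}$ realise every $\omega\in(0,(C-1)^{-2}]$. Under the stated condition, one of them has $(1+\gamma C)\omega^2=(C-1)/(2C-1)$. Its vertex is $\mu_0=C-\frac12$, so it is optimal and $\mathcal S=\{C-1,C\}$. ∎

### A.2 A cubic inequality

Put $\alpha=(1-\omega)/C$ and $\tau=\sqrt\gamma\,\omega$. By (2), (3) and (6),

$$2\alpha-C\alpha^2-\tau^2=\frac\beta C,\qquad C(1-\alpha+\tau\sqrt\gamma)=C-1+(1+\gamma C)\omega=\frac{\kappa^2y}{C-1}=\kappa\sqrt\Phi. \tag{8}$$

For an integer $0\le s\le C$, define

$$q_s(\mu)=\mu-2\alpha\mu^2+\alpha^2\mu^2(\mu+C-s)+\tau^2s\mu .$$

The first identity in (8) lets us rewrite this as

$$q_s(\mu)=\varphi(\mu)-(s-\mu)\,\mu\,(\alpha^2\mu-\tau^2). \tag{9}$$

**Lemma A.1.** *Under Assumption 2.1.2, $q_s(\mu)\le\Phi$ for all $\mu\in[0,s]$. Equality requires $\mu=s\in\mathcal S$.*

**Proof.** Let $n=\lfloor\mu_0\rfloor$. Then $n+1\le C$ and $\mathcal S\subseteq\{n,n+1\}$. We first show that $\omega\le1/4$ and that

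$$\mu(\alpha^2\mu-\tau^2)>\frac{\beta f}{C}\qquad\text{for }\mu=n+f,\ 0\le f<1. \tag{10}$$

Suppose $\gamma=1$. Then $\omega=\alpha=\tau=\beta/C=1/(C+1)\le1/4$, and (10) reads $\mu(\mu-1)>(C+1)f$. We have $n\ge2$ and $C+1\le2n+1$. The claim follows from

$$\mu(\mu-1)-(2n+1)f=n^2-n-2f+f^2>0.$$

For general $\gamma$, substitute $C\tau^2=1-\beta-\omega^2$ and $f=\mu-n$. Then (10) becomes

$$\beta n>(1-\omega^2)\mu-\frac{(1-\omega)^2\mu^2}{C}.$$

The right side is at most $C(1+\omega)^2/4$. The left side equals $Cn/(2\mu_0)$, which exceeds $Cn/(2(n+1))$. So it suffices that $(1+\omega)^2\le 2n/(n+1)$. We check this in the two remaining cases.

- If $C\ge6$, then $n\ge3$, and $\omega\le1/5$ by (7). The condition holds because $36/25<3/2$.
- If $\gamma\ge7$, then $\omega^2<1/44$ by (7), so $(1+\omega)^2<4/3$. It remains to see that $n\ge2$. Otherwise $C=3$ and $\mathcal S=\{2\}$, which would give $\omega=1/4$.

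This proves (10) and $\omega\le1/4$. Taking $f=0$ in (10) shows that $\mu_1:=\tau^2/\alpha^2$ is smaller than $n$. We now split the range of $\mu$ into three parts.

*Case 1: $\mu=n+f$ with $0<f<1$.* Since $s\ge\mu$ is an integer, $s-\mu\ge1-f$. Also,

$$\varphi(\mu)=(1-f)\varphi(n)+f\varphi(n+1)+\frac{\beta f(1-f)}C\le\Phi+\frac{\beta f(1-f)}C .$$

Equations (9) and (10) now give $q_s(\mu)<\Phi$.

*Case 2: $\mu\ge\mu_1$ and $\mu\notin(n,n+1)$.* By (9), $q_s(\mu)\le\varphi(\mu)\le\Phi$. Equality requires $\mu\in\mathcal S$. Then $\mu>\mu_1$, so (9) also forces $s=\mu$.

*Case 3: $\mu<\mu_1$.* By (9),

$$q_s(\mu)\le q_C(\mu)=\mu(1-\alpha\mu)^2+C\tau^2\mu.$$

On $[0,\mu_1]$ we have $C\tau^2\ge C\alpha^2\mu=(1-\omega)\alpha\mu$. Therefore

$$q_C'(\mu)\ge1-(3+\omega)\alpha\mu+3(\alpha\mu)^2>0,$$

because $(3+\omega)^2<12$. Hence $q_s(\mu)\le q_C(\mu_1)=\varphi(\mu_1)<\varphi(n)\le\Phi$. ∎

By compactness we can fix $\eta\in(0,1)$, depending only on $C$ and $\gamma$, such that

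$$\max_{0\le\mu\le s}q_s(\mu)\le(1-\eta)^2\,\Phi\qquad\text{for all }s\in\{0,\dots,C\}\setminus\mathcal S. \tag{11}$$

## B Proof of Lemma 3.2

**Step 1: polar factors.** The hypothesis gives $\ker G_c\subseteq\ker F_c$, so $A_cG_c=F_c$. Take a compact singular value decomposition $A_c=O_c\Sigma_cQ_c^\top$, and put

$$X_c=Q_cO_c^\top,\qquad B_c=O_c\Sigma_cO_c^\top,\qquad P_c=X_cX_c^\top .$$

If $A_c=0$, take all three to be zero. Then $P_c$ is an orthogonal projection, and

$$A_cX_c=B_c,\qquad X_c^\top X_cB_c=B_c,\qquad \operatorname{tr}B_c=\|A_c\|_*.$$

The columns of $X_c$ lie in the row space of $G_c^+$, which is the range of $G_c$. Multiplying the hypothesis on the right by $G_c^+X_c$ therefore gives

$$UD^cVX_c=t_c\otimes B_c .$$

Split $u_j$ into blocks $u_j^0,u_j^1,\dots,u_j^C$ according to the coordinates of $t_c$. Let $\zeta_{jc}=\mathbf 1[c\in S_j]\,X_c^\top v_j$. The last display then says that

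$$\sum_ju_j^0\zeta_{jc}^\top=\sqrt\gamma\,B_c,\qquad \sum_ju_j^{c'}\zeta_{jc}^\top=\mathbf 1[c'=c]\,B_c\qquad(1\le c,c'\le C). \tag{12}$$

**Step 2: test vectors.** Define a vector $\xi_j$, with the same blocks as $u_j$, by

$$\xi_j^0=\tau\sum_c\zeta_{jc},\qquad \xi_j^c=\zeta_{jc}-\alpha X_c^\top\sum_{c'}X_{c'}\zeta_{jc'} . \tag{13}$$

By (12), all terms with $c'\ne c$ vanish when we sum $\langle u_j,\xi_j\rangle$ over $j$. Using (8), we get

$$\sum_j\langle u_j,\xi_j\rangle=(\tau\sqrt\gamma+1-\alpha)\sum_c\operatorname{tr}B_c=\frac{\kappa\sqrt\Phi}{C}\sum_c\|A_c\|_* . \tag{14}$$

**Step 3: lengths of the test vectors.** Fix $j$ and drop it from the notation. Let $s=|S|$ and $M=\sum_{c\in S}P_c$, so that $0\preceq M\preceq sI$. Then

$$\sum_c|\zeta_c|^2=v^\top Mv,\qquad \sum_cX_c\zeta_c=Mv.$$

Expanding (13) gives

$$|\xi|^2=v^\top Mv-2\alpha\,v^\top M^2v+\alpha^2\,v^\top M\Big(\sum_cP_c\Big)Mv+\tau^2\Big|\sum_{c\in S}\zeta_c\Big|^2 .$$

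For the third term, use $\sum_cP_c\preceq M+(C-s)I$. For the fourth, Cauchy–Schwarz gives $|\sum_{c\in S}\zeta_c|^2\le s\,v^\top Mv$. Thus

$$|\xi|^2\le v^\top q_s(M)\,v .$$

The spectrum of $M$ lies in $[0,s]$. Lemma A.1 therefore gives $|\xi|\le\sqrt\Phi\,|v|$. If $s\notin\mathcal S$, then (11) improves this to $|\xi|\le(1-\eta)\sqrt\Phi\,|v|$.

**Step 4: conclusion.** By (14), Cauchy–Schwarz and $2|u_j||v_j|\le|u_j|^2+|v_j|^2$,

$$\frac{2\kappa}{C}\sum_c\|A_c\|_*\le\sum_j\frac{2|u_j||\xi_j|}{\sqrt\Phi}\le\sum_j\big(1-\eta\,\mathbf 1[|S_j|\notin\mathcal S]\big)\big(|u_j|^2+|v_j|^2\big).$$

This is (4). ∎

We record one consequence of Step 4. If equality holds in (4), then every nonzero $u_j$ is a positive multiple of $\xi_j$.

## C Proof of Theorem 4.1

### C.1 The lower bound

Fix a regular $z\in\mathcal Z$. The network fits the task near $z$, so the Jacobian (1) equals $T_c$.

For each trunk matrix put $\widehat W_l^c=D_l^cW_lD_{l-1}^c$. Let $\widehat G_c$ be the ordered product of these $L-2g$ matrices. Since $(D_l^c)^2=D_l^c$, this product accounts for all the trunk gates in (1).

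*Output selection.* Here $W_LD_{L-1}^cW_{L-1}\widehat G_c=t_c\otimes Y$. Lemma 3.2 gives matrices $A_c$ with $A_c\widehat G_c=Y$ and

$$\|W_L\|_F^2+\|W_{L-1}\|_F^2\ge\frac{2\kappa}C\sum_c\|A_c\|_*+\eta\,\mathcal J(z). \tag{15}$$

By its singular value decomposition, $\kappa A_c$ is a product of two matrices whose squared Frobenius norms sum to $2\kappa\|A_c\|_*$. Thus $\kappa Y=(\kappa A_c)\widehat G_c$ is a product of $L$ matrices, and Fact 2.2 gives

$$2\kappa\|A_c\|_*+\sum_{W_l\text{ trunk}}\|\widehat W_l^c\|_F^2\ge R. \tag{16}$$

Averaging (16) over $c$ and combining it with (15) gives (5).

*Input selection.* Transposing (1) reverses the order of the layers and turns the task into output selection for $Y^\top$. The same argument applies.

*Routing.* Here

$$W_LD_{L-1}^cW_{L-1}\,\big(\widehat G_cW_2D_1^cW_1\big)=t_c\otimes(t_c^\top\otimes Y).$$

Lemma 3.2 bounds $\|W_L\|_F^2+\|W_{L-1}\|_F^2$ in terms of matrices $A_c$ with $A_c\widehat G_cW_2D_1^cW_1=t_c^\top\otimes Y$. Transposing this identity gives

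$$W_1^\top D_1^cW_2^\top\,(A_c\widehat G_c)^\top=t_c\otimes Y^\top .$$

A second use of the lemma bounds $\|W_1\|_F^2+\|W_2\|_F^2$ in terms of matrices $A_c'$ with $A_c'(A_c\widehat G_c)^\top=Y^\top$. Now $\kappa^2Y=(\kappa A_c)\widehat G_c(\kappa A_c')^\top$, so Fact 2.2 gives

$$2\kappa\|A_c\|_*+2\kappa\|A_c'\|_*+\sum_{W_l\text{ trunk}}\|\widehat W_l^c\|_F^2\ge R .$$

Averaging over $c$ and adding the two bounds from the lemma gives (5).

### C.2 A network of cost $R$

Draw $s$ from an optimal law in (2), and then draw a uniformly random set $S$ of $s$ contexts. The matrix $\Gamma=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]$ has eigenvalue $x$ on $\mathbf 1$ and eigenvalue $y/(C-1)$ on $\mathbf 1^\perp$. By Carathéodory's theorem,

$$\Gamma=\sum_S\nu_S\mathbf 1_S\mathbf 1_S^\top$$

for a probability vector $\nu$ supported on at most $C(C+1)/2+1\le C^2$ sets.

Let $T=[t_1\cdots t_C]$, so that $T^\top T=I+\gamma\mathbf 1\mathbf 1^\top$. Put $\lambda_S=T\Gamma^{-1}\mathbf 1_S/\kappa$. Then

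$$\sum_{S\ni c}\nu_S\lambda_S=\frac{t_c}\kappa,\qquad \sum_S\nu_S|\lambda_S|^2=\frac{\operatorname{tr}(T^\top T\,\Gamma^{-1})}{\kappa^2}=1 . \tag{17}$$

Write $Y=\sum_i\sigma_io_ik_i^\top$ for the singular value decomposition, and let $w_i=(\kappa^g\sigma_i)^{1/L}$. For each $i$, form a linear chain with one neuron in each hidden layer. Its input weights are $w_ik_i^\top$, its internal weights are $w_i$, and its output weights are $w_io_i$. Together the chains compute $\kappa^gY$ and cost $R$.

At an output end, replace the last hidden neuron of chain $i$ by one neuron for each $S$ in the support of $\nu$. This neuron is active exactly in the contexts of $S$. It has incoming weight $w_i\sqrt{\nu_S}$ and outgoing weights $w_i\sqrt{\nu_S}\,\lambda_S\otimes o_i$.

By (17), this replacement preserves the cost and tensors the map with $t_c/\kappa$. At an input end, use the transposed replacement. The resulting GDLN computes $T_c$.

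It remains to realise these gates with ReLUs. Since $\mathcal Z$ is bounded, we can choose the biases layer by layer. We take them large and positive where a neuron should be active, and large and negative elsewhere. The output biases cancel the resulting constants. Unused neurons get zero weights.

### C.3 Structure of minimisers

In a minimiser, a neuron that is not live has zero incoming and zero outgoing weights. Indeed, if its outgoing weights vanish, its incoming weights can be removed. If its incoming weights vanish, its activity depends only on $c$ and can be absorbed into the next biases.

By (5), $\mathcal I(z)=\mathcal J(z)=0$ at every regular $z\in\mathcal Z$. The equality $\mathcal J(z)=0$ is Property 2.

Each trunk layer touches a trunk matrix, so each live trunk neuron is an endpoint of a nonzero trunk weight. Hence $\mathcal I(z)=0$ makes it active in every context. Regular stimuli are dense, so Property 1 follows by continuity.

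For Property 3, consider output selection. Input selection follows by transposition.

Since $\mathcal I(z)=0$, the matrix $\widehat G_c=W_{L-2}\cdots W_1$ depends on neither $c$ nor $z$. The same is then true of $A_c=Y\widehat G_c^+$ and of its polar factor $X_c=X$. With $S=S_j(z)$, equation (13) becomes

$$\xi_j=\big(\tau|S|,\ (I-\alpha\mathbf 1\mathbf 1^\top)\mathbf 1_S\big)\otimes X^\top v_j .$$

Equality holds in (15). So, for a live neuron, $u_j$ is a positive multiple of $\xi_j$.

The vectors $u_j$ and $X^\top v_j$ do not depend on $z$. The matrix $I-\alpha\mathbf 1\mathbf 1^\top$ is invertible, because $1-C\alpha=\omega>0$. Hence the direction of $\mathbf 1_S$ does not depend on $z$, and neither does $S$. By continuity, the network agrees with the corresponding GDLN on all of $\mathcal Z$. ∎

## D Proofs of the Extensions

**Proof of Corollary 5.2.** Pad $Y_0,\dots,Y_C$ with zero rows so that they have the same shape. Write $\kappa_0$ and $\kappa_1$ for the prices at $\gamma=0$ and $\gamma=1$.

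Each of $Y_0,\dots,Y_C$ is a contraction times $Y$. Take the network of Appendix C.2 for $\gamma=1$, and apply these contractions blockwise to its output layer. The result fits the task and costs at most $R$.

Conversely, take any fitting network and set the shared rows of $W_L$ to zero. Its Jacobians become $t_c\otimes Y_c$ with $\gamma=0$. Repeat Appendix C.1, now applying Lemma 3.2 with $F_c=Y_c$. Since $\sigma_i(Y_c)\ge(1-\delta)\sigma_i$, the original network satisfies

$$\|W\|^2-\mathcal I(z)\ \ge\ \frac LC\sum_{c,i}\big(\kappa_0\sigma_i(Y_c)\big)^{2/L}\ \ge\ \Big(\frac{(1-\delta)\kappa_0}{\kappa_1}\Big)^{2/L}R .$$

Since $y\le C/4$ in (2), we have $\kappa_0^2\ge4(C-1)^2/C$. Proposition 5.1 gives $\kappa_1^2\le4C$. Thus $\kappa_0/\kappa_1\ge1-1/C$, and the claim follows from $\|W\|^2\le R$. ∎

**Proof of Proposition 6.1.** A bias-free network with input $(z,ae_c)$ is a special case of the networks in Section 2. Its context weights supply $b_1^c$, and penalising them only adds to the cost. So (5) holds with its total cost on the left. It remains to construct a fitting network of cost $R+O(a^{-2/L})$.

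Let $a\ge1$ and $\varepsilon=a^{-1/L}$. Start from the network of Appendix C.2. Attach to each context unit a chain of helper neurons with weights $\varepsilon$. In context $c$, the $c$-th helper in layer $l$ has activity $a\varepsilon^l$, and the other helpers are silent. We regard the context units as the helpers of layer $0$.

Replace each bias $b_l^c$ by weights

$$\frac{b_l^c}{a\varepsilon^{l-1}}=\varepsilon^{L-l+1}b_l^c$$

from the $c$-th helper of layer $l-1$. The function is unchanged, and the added cost is $O(\varepsilon^2)$. ∎

**Proof of Proposition 6.2.** For parameters $\theta\in\mathbb R^{N_\theta}$, call $z\in\mathbb R^d$ *exceptional* if $f(z,c)=T_cz$ for all $c$, but either $z$ is not regular or some Jacobian at $z$ differs from $T_c$.

For fixed $\theta$, the exceptional stimuli lie in finitely many hyperplanes. This holds for the non-regular ones. Each of the others is a zero of one of the finitely many nonconstant affine pieces of $f(z,c)-T_cz$.

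Consider the tuples $(\theta,z_0,\dots,z_{N_\theta})$ in which every $z_i$ is exceptional for $\theta$. They form a semialgebraic set. The dimension of such a set is at most that of the base plus the largest dimension of a fibre, and projection does not increase dimension (Bochnak et al., 1998). The projection onto the stimuli therefore has dimension at most

$$N_\theta+(N_\theta+1)(d-1)<(N_\theta+1)d,$$

and so it has measure zero.

Almost surely, then, no network has more than $N_\theta$ exceptional stimuli in the sample. For a network that fits the sample, every other sampled stimulus is regular and has Jacobians $T_c$. This is all that Appendix C.1 uses. The network of Appendix C.2 fits the sample at cost $R$. ∎
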